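# Uniqueness of the Wide Consensus in the Wasserstein Space. Application to concentration algorithms.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trimmed barycenter is the center of a ball holding a prescribed share of a population of probabilities, and it is also the barycenter of that share. We ask whether a homogeneous population can contain two such self-supporting groups. We take homogeneity to mean convexity in Borell's sense, which includes log-concavity and requires neither symmetry nor moments. Every convex law of random densities has exactly one trimmed barycenter at every trimming level. In elliptical families the consensus scatter is always unique, and so is the location unless the density is constant on a segment. In these families the concentration algorithm has no spurious fixed points. For normal samples of size at least $d+2$, all its possible outputs from $k$ units, a fraction $\varepsilon$ of them corrupted, lie within $O_P(k^{-1/2}+\varepsilon)$ of the population consensus. For smaller samples uniqueness can fail.

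**AMS Subject Classification:** Primary 60B05, 62F35; Secondary 52A40.

**Keywords:** Trimmed barycenter, wide consensus, convex measure, localization, Wishart law, concentration step.

## 1. Introduction.

When many units study the same phenomenon, what reaches the statistician is often a collection of estimated distributions. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [3] proposed to summarize it by a *wide consensus*: a proportion $\alpha$ of the reports is discarded, so that the others are as concentrated as possible around their Wasserstein barycenter [1].

The definition is circular, since the consensus decides which reports are kept and the kept reports decide the consensus. If a network of hospitals serves two different populations, we expect two groups of hospitals, each supporting its own answer. But suppose that all of them draw samples of the same size from the same normal law. Can sampling variability and the curvature of the Wasserstein space still produce rival answers? This paper addresses that question.

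Let $\mu$ be the law of a report, a probability on the Wasserstein space $\mathcal P_2(\mathbb R^d)$. Let $\mathcal T_\alpha(\mu)$ be the set of its trimmings, that is, of the probabilities $\mu^*\le\mu/(1-\alpha)$. The *$\alpha$-trimmed barycenters* of $\mu$ are the minimizers of
$$
\Psi(Q):=\min_{\mu^*\in\mathcal T_\alpha(\mu)}\int\mathcal W_2^2(P,Q)\,\mu^*(dP),\tag{1}
$$
and the minimum value is $\mathrm{Var}_\alpha(\mu)$. They always exist [3, Theorem 3.3]. Uniqueness is a hypothesis in the strong law of [3], where it is described as difficult already for Euclidean trimmed means. The algorithm given there guards against local solutions by random restarts.

The uniqueness theorems that we know for this kind of trimming concern unimodal laws on the line or multivariate laws with symmetries. See Butler [8] and García-Escudero et al. [11], and, for related estimators, Butler et al. [9] and Tatsuoka and Tyler [19]. The law of a sample covariance matrix has no center of symmetry. The recent bounds of Bartl et al. [4] concern a different trimmed estimator, whose target is the ordinary barycenter.

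We replace symmetry by convexity of $\mu$. The squared Wasserstein distance is not convex along geodesics, but it is jointly convex under mixtures, and also under averages of means and covariances. A principle from stochastic programming, due to Prékopa and Borell (see [17]), then shows that $\Psi$ is convex. This does not give uniqueness, as the uniform law on an interval shows.

Our main point is that optimal transport supplies the missing strictness. Two trimmed barycenters would force a chord of the trimming ball to slide along a line of probabilities. The optimal maps at the two ends of the chord would then compose to a nontrivial symmetry of that line, and we show that there is none, apart from shifts in location. We find the line by the bisection method of Gromov and Milman [13] and Lovász and Simonovits [15], which Bobkov and Melbourne [5] carried to infinite dimension.

Section 2 presents convex laws. Section 3 contains the uniqueness theorems and their application to normal samples, where one borderline sample size remains undecided for $d\ge3$. Section 4 deals with the algorithm. Most proofs are collected in Section 5.

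Throughout, $\alpha\in(0,1)$ and $c(P,Q):=\mathcal W_2^2(P,Q)$. Closed Wasserstein balls are denoted by $B(Q,r)$, indicators by $I_A$ and weak convergence by $\to_w$. Given points $Q_0,Q_1$ of a convex set, we write $Q_s=(1-s)Q_0+sQ_1$.

## 2. Convex laws on the Wasserstein space

We work with a convex set $E$ of probabilities, in one of two frameworks.

**(M)** $E=\mathcal P_2(\mathbb R^d)$, and convex combinations are mixtures.

**(LS)** $E$ consists of the laws $\mathbb P_{m,\Sigma}$ of $m+\Sigma^{1/2}X_0$, with $\Sigma$ positive semidefinite. Here $X_0$ is a fixed spherically symmetric vector with a density and identity covariance. We identify $\mathbb P_{m,\Sigma}$ with $(m,\Sigma)$ and take convex combinations of these pairs.

Without spherical symmetry a location-scatter family need not be closed for barycenters, as Aldrigo [2] has shown. In both frameworks $E_{ac}$ denotes the convex set of absolutely continuous members of $E$. In (LS) these are the ones with nonsingular $\Sigma$, and
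$$
c(\mathbb P_{m,\Sigma},\mathbb P_{m',S})=\|m-m'\|^2+\min\Big\{\operatorname{tr}(\Sigma+S-2C):\ \Gamma=\begin{pmatrix}\Sigma&C\\C^t&S\end{pmatrix}\ge0\Big\}.\tag{2}
$$
The minimum equals $\operatorname{tr}(\Sigma+S-2(\Sigma^{1/2}S\Sigma^{1/2})^{1/2})$. For nonsingular $\Sigma$, the only optimal $\Gamma$ is the covariance of $(X,AX)$, where $X$ has covariance $\Sigma$ and $A\ge0$ solves $A\Sigma A=S$. The minimum is then $\operatorname{tr}((I-A)\Sigma(I-A))$. By Gelbrich's bound [12], the right-hand side of (2) is a lower bound for $c(P,Q)$ whenever $P,Q$ have these means and covariances.

**Proposition 2.1.** *The function $c$ is jointly convex on $E\times E$. Assume that $s\mapsto c(P_s,Q_s)$ is affine on $[0,1]$ and that $P_{1/2}\in E_{ac}$.*

*(a) In (M), a single Borel map transports $P_s$ to $Q_s$ for every $s$.*

*(b) In (LS), with $P_s=(m_s,\Sigma_s)$ and $Q_s=(m'_s,S_s)$, the difference $m_s-m'_s$ is constant, and a single matrix $A\ge0$ satisfies $S_s=A\Sigma_sA$ for every $s$.*

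*In particular, $c(P,\cdot)$ is strictly convex when $P\in E_{ac}$.*

**Proof:** In (M), mix optimal couplings $\pi_0,\pi_1$ to get a coupling $\pi_s$ of $(P_s,Q_s)$. This proves convexity. In the affine case $\pi_{1/2}$ is optimal, so by Brenier's theorem it is carried by the graph of a map. That graph also carries $\pi_0$ and $\pi_1$.

In (LS), average optimal matrices $\Gamma_0,\Gamma_1$. Both terms of (2) are convex, so in the affine case both are affine. Then $m_s-m_s'$ is constant and $\Gamma_{1/2}$ is optimal. Its range is the graph of $A$, and it contains the ranges of $\Gamma_0$ and $\Gamma_1$. •

**Proposition 2.2.** *A law with bounded support that is concentrated on $E_{ac}$ has a unique barycenter in $\mathcal P_2(\mathbb R^d)$, and this barycenter belongs to $E_{ac}$.*

Existence and uniqueness are in Le Gouic and Loubes [14]. Ma [16] proved that the barycenter is absolutely continuous whenever the law gives positive mass to the absolutely continuous probabilities. In (LS), membership in $E$ follows from uniqueness and Gelbrich's bound.

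**Definition 2.3.** A probability $\mu$ on $E$, or on $\mathbb R^N$, is *convex* if
$$
\mu\big((1-s)K_0+sK_1\big)\ge\min\{\mu(K_0),\mu(K_1)\}
$$
for all compact sets $K_0,K_1$ and all $s\in(0,1)$.

Log-concave laws are convex. A convex law has convex support. By inner regularity, convexity is preserved by continuous affine maps and by conditioning on convex Borel sets. We will use the following results of Borell [6, 7].

**Theorem 2.4.** *Weak limits of convex probabilities on $\mathbb R^N$ are convex. A probability whose support has an affine hull of dimension $p\ge1$ is convex if and only if it has a density $f$ on that hull which is positive on a relatively open convex set, vanishes elsewhere, and has $f^{-1/p}$ convex on that set.*

We call this version $f$ *the density* of the law. It is continuous where it is positive, and its upper level sets are convex.

## 3. Uniqueness of trimmed barycenters

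For $0<u<1$, let $q_u(Q):=\inf\{t:\mu(c(\cdot,Q)\le t)\ge u\}$. The minimum in (1) is attained exactly by keeping the reports nearest to $Q$ [3, Proposition 3.4]. Hence
$$
\Psi(Q)=\frac1{1-\alpha}\int_0^{1-\alpha}q_u(Q)\,du,\tag{3}
$$
which is the squared distance to the measure $\mu$ in the sense of Chazal et al. [10]. A trimmed barycenter is thus the barycenter of a trimming with bounded support. If $\mu(E_{ac})=1$, it lies in $E_{ac}$ by Proposition 2.2.

**Proposition 3.1.** *If $\mu$ is a convex law on $E$, then every $q_u$, and hence $\Psi$, is convex on $E$.*

**Proof:** The sets $\{c(\cdot,Q_i)\le q_u(Q_i)\}$, $i=0,1$, have mass at least $u$. By Proposition 2.1, their convex combination is contained in $\{c(\cdot,Q_s)\le(1-s)q_u(Q_0)+sq_u(Q_1)\}$. This set therefore has mass at least $u$. •

In the nonparametric framework, uniqueness requires no strictness assumption on $\mu$.

**Theorem 3.2.** *In (M), let $\mu$ be a convex law with $\mu(E_{ac})=1$. Then $\mu$ has exactly one $\alpha$-trimmed barycenter for every $\alpha\in(0,1)$.*

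**Example 3.3.** The theorem applies to $\sum_iw_iP_i$, for fixed $P_1,\dots,P_n\in E_{ac}$ and Dirichlet weights with parameters at least one. This covers the aggregation of Bayesian bootstrap replicates of a kernel density estimator.

For an infinite-dimensional example, take the random density $p_0(1+\sum_j\xi_j\psi_j)$. Here $p_0$ has finite second moment, $\int\psi_jp_0=0$, $\sum_j\|\psi_j\|_\infty<1$, and the $\xi_j$ are independent and uniform on $[-1,1]$. Its law is log-concave. So is every posterior obtained from it, because the likelihood $\prod_ip(x_i)$ is log-concave in $p$.

**Remark 3.4.** Absolute continuity cannot be dropped. Consider the reports $(1-w)\delta_0+w\delta_1$ on the line, with $w$ uniform on $[0,1]$. The variance of a trimming is $\frac12\mathbf E|w-w'|$, for independent draws $w,w'$ from it. Every interval of length $1-\alpha$ is optimal, and different intervals give different barycenters.

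### 3.1 Location-scatter families

A *location segment* is a nondegenerate segment of $E$ on which $\Sigma$ is constant.

**Theorem 3.5.** *In (LS), let $\mu$ be a convex law with $\mu(E_{ac})=1$. All its $\alpha$-trimmed barycenters have the same covariance matrix. There is only one of them, unless the density of $\mu$ is a positive constant on some location segment.*

Taking $\Sigma$ nonrandom gives a result for Euclidean trimmed means, that is, for the minimizers of (1) with points and the Euclidean distance.

**Corollary 3.6.** *A convex probability on $\mathbb R^d$ whose density is not a positive constant on any segment has a unique $\alpha$-trimmed mean for every $\alpha$. This holds in particular for every strictly log-concave density.*

We now return to the hospitals. Each unit samples from $N(m_0,V)$, with $V$ nonsingular, and reports $N(m,\Sigma)$, where $\Sigma$ is its sample covariance with $n$ degrees of freedom. Either $m=m_0$ is known and there are $n$ observations, or $m$ is the mean of $n+1$ observations.

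**Theorem 3.7.** *(a) If $n\ge d+1$, the $\alpha$-trimmed barycenter is unique for all $\alpha$ and $V$. It is a normal law with mean $m_0$, and its covariance matrix commutes with $V$.*

*(b) Let $d\ge2$, $V=I$ and the mean be known. If $1\le n<d$, or if $n=d=2$, there are infinitely many $\alpha$-trimmed barycenters for all $\alpha$ close enough to $1$. When $n=d=2$, any given positive definite matrix is proportional to the covariance of one of them, once $\alpha$ is close enough to $1$.*

For bivariate data with known mean, then, uniqueness for all $\alpha$ and $V$ holds if and only if $n\ge3$. We have not decided the case $n=d\ge3$.

Uniqueness also survives the addition of distant outliers, although these destroy convexity.

**Proposition 3.8.** *Let $\mu$ have a unique trimmed barycenter at every level, and let $0<\varepsilon<\min(\alpha,1-\alpha)$. There is $R$ such that, whenever $\nu(B(\delta_0,R))=0$, the law $(1-\varepsilon)\mu+\varepsilon\nu$ has a unique $\alpha$-trimmed barycenter. It is the $\alpha'$-trimmed barycenter of $\mu$, where $1-\alpha'=(1-\alpha)/(1-\varepsilon)$.*

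## 4. Computation without restarts

A concentration step in the algorithm of [3] replaces $Q$ by the barycenter of a trimming that attains (1) at $Q$.

**Definition 4.1.** We call $Q$ *stationary* for $\mu$ if it is a barycenter of some $\mu^*\in\mathcal T_\alpha(\mu)$ that attains the minimum in (1) at $Q$.

Trimmed barycenters are stationary. For finitely many reports in $E_{ac}$, each step that moves $Q$ strictly decreases $\Psi$, and the algorithm uses only finitely many weight vectors. Every run therefore stops at a stationary point. The next theorem shows that, for convex laws, the choice of starting point is asymptotically irrelevant.

**Theorem 4.2.** *Let $\mu$ be a convex law with $\mu(E_{ac})=1$. In (LS) put $E'=E$. In (M) assume that $\mu$ is carried by the set $E'$ of probabilities on a fixed compact convex set.*

*(a) Every stationary point of $\mu$ is a trimmed barycenter.*

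*(b) Let $\nu_k\to_w\mu$ be laws on $E'$, and let $Q_k\in E'$ be stationary for $\nu_k$. Then $(Q_k)$ is precompact, and all its limit points are trimmed barycenters of $\mu$.*

Under a slightly stronger assumption we obtain a rate, which allows outliers anywhere in the family.

**Theorem 4.3.** *In (LS), let $\mu$ have a Lebesgue density $e^{-\gamma\|m\|^2}g(m,\Sigma)$ on $E$, with $\gamma>0$ and $g$ log-concave. Let $\bar Q$ be its $\alpha$-trimmed barycenter. Draw $k$ independent reports from $\mu$, replace a fraction $\varepsilon_k\to0$ of them by arbitrary members of $E_{ac}$, and let $\nu_k$ be the resulting empirical law. Then*
$$
\sup\{\mathcal W_2(Q,\bar Q):\ Q\text{ stationary for }\nu_k\}=O_P(k^{-1/2}+\varepsilon_k).
$$

The replacements may depend on the data. The hypothesis holds when the units report the mean and covariance of a normal sample of fixed size at least $d+2$. In that model a single run, from any starting point, achieves this rate.

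## 5. Technical details and proofs

### 5.1 Decomposition into needles

A *needle* is either a point mass in $E$, or the image of a convex probability with positive density on an open interval $J$ under an injective affine map $\tau\mapsto P(\tau)$ from $J$ into $E$. To study a case of equality we need a full decomposition into needles, so we include the bisection argument.

**Lemma 5.1.** *Let $\mu$ be a convex law on $E$, and let $\varphi$ be bounded and Borel with $\int\varphi\,d\mu=0$. Then $\mu=\int\mu_\omega\,\mathbf P(d\omega)$, where almost every $\mu_\omega$ is a needle with $\int\varphi\,d\mu_\omega=0$. If $\mu(E_{ac})=1$, almost every nondegenerate needle has $P(J)\subset E_{ac}$.*

**Proof:** Choose continuous affine functionals $\ell_1,\ell_2,\dots$ separating the points of $E$: integrals of bounded continuous functions in (M), and coordinates in (LS). Enumerate the triples $(i,j,z)$ with $z\in\mathbb Q^2$. We build successively finer finite partitions of $E$ into convex cells, on each of which $\varphi$ has integral zero. Null cells are ignored.

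At the step $(i,j,z)$, consider on each cell the conditional law of $(\ell_i,\ell_j)$. If it is carried by a line, leave the cell unchanged. Otherwise it has a density, by Theorem 2.4. Take a half-plane with $z$ on its boundary, and integrate $\varphi$ over the part of the cell mapped into it. The integral is continuous in the direction of the half-plane and changes sign after a half turn. Cut the cell in a direction where it vanishes.

Let $\mu_\omega$ be the conditional laws given all the partitions. By martingale convergence, almost surely $\int\varphi\,d\mu_\omega=0$ and $\mu_\omega$ is the weak limit of the conditional laws on the cells containing $\omega$. For each $(i,j,z)$, the law of $(\ell_i,\ell_j)$ under $\mu_\omega$ is therefore carried by a closed half-plane with $z$ on its boundary. The convex hull of its support has no rational interior point, so it lies in a line. As this holds for all $i,j$, the support of $\mu_\omega$ lies in a line.

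If this support is not a point, some $\ell_i$ parametrizes the line. The law of $\ell_i$ under $\mu_\omega$ is a weak limit of convex laws, so $\mu_\omega$ is a needle by Theorem 2.4. Finally, if $\mu_\omega(E_{ac})=1$, then $P(\tau)\in E_{ac}$ for almost every $\tau\in J$, and by convexity for every $\tau\in J$. •

**Lemma 5.2.** *Let $\mu$ be convex and not a point mass, and let $Q\in E_{ac}$. Then $\mu(c(\cdot,Q)=t)=0$ for every $t$, and $u\mapsto q_u(Q)$ is continuous.*

**Proof:** By strict convexity, the sphere $Z=\{c(\cdot,Q)=t\}$ meets each line in at most two points. If $\mu(Z)=1$, the convex support of $\mu$ would be a point. If $0<\mu(Z)<1$, Lemma 5.1 with $\varphi=I_Z-\mu(Z)$ gives a needle with an atom of mass less than one, which is impossible.

The support of $\mu$ is connected, so the law of $c(\cdot,Q)$ has an interval as its support. Its quantile function is therefore continuous. •

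### 5.2 Proofs of Theorems 3.2 and 3.5

We may assume that $\mu$ is not a point mass. Let $Q_0\ne Q_1$ be trimmed barycenters. By Proposition 3.1 every $Q_s$ is one, so $Q_s\in E_{ac}$.

The function $(1-s)q_u(Q_0)+sq_u(Q_1)-q_u(Q_s)$ is nonnegative and continuous in $u$. By (3) its integral over $(0,1-\alpha)$ is zero, so it vanishes there. Since $\Psi(Q_0)=\Psi(Q_1)$, we can fix $u\in(0,1-\alpha)$ with $q_u(Q_0)=q_u(Q_1)=:t$. The convex sets $B_s:=\{P\in E:c(P,Q_s)\le t\}$ then satisfy
$$
\mu(B_s)=u,\qquad B_s\supset(1-s)B_0+sB_1\qquad(0\le s\le1).\tag{4}
$$
On a nondegenerate needle put $J_s=\{\tau\in J:P(\tau)\in B_s\}$. This interval is bounded: in (LS) balls are bounded, and in (M) a line of signed measures of total mass one contains only a bounded segment of probabilities. If an endpoint $\tau$ of $J_s$ lies in $J$, then $c(P(\tau),Q_s)=t$.

*Step 1: $\mu(B_0\triangle B_1)>0$.* Otherwise, by (4), the sets $B_0,B_{1/2},B_1$ agree almost everywhere. Apply Lemma 5.1 with $\varphi=I_{B_0}-u$. Almost every needle is nondegenerate, and its intervals $J_0,J_{1/2},J_1$ agree up to null sets and have mass $u\in(0,1)$. They therefore share an endpoint $\tau\in J$. Then $c(P(\tau),Q_s)=t$ for $s=0,\frac12,1$. Since $P(\tau)\in E_{ac}$, this contradicts strict convexity.

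*Step 2: a sliding chord.* Now apply Lemma 5.1 with $\varphi=I_{B_0}-I_{B_1}$. By (4) and convexity of the needles,
$$
\mu_\omega(B_s)\ge\mu_\omega(B_0)=\mu_\omega(B_1).
$$
Both sides integrate to $u$. So, almost surely, equality holds for all rational $s$. We discard the exceptional needles, and call a needle *moving* if it charges $B_0\triangle B_1$. By Step 1, moving needles have positive probability. They are nondegenerate.

On a moving needle, let $a_i<b_i$ be the endpoints of $J_i$, $i=0,1$. These two intervals have the same mass and differ by a set of positive mass. Reversing $\tau$ if necessary, we thus have
$$
\delta_a:=a_1-a_0>0,\qquad\delta_b:=b_1-b_0>0.
$$
The interval $J_s$ contains $(a_s,b_s)$, whose mass is already at least that of $J_0$. Hence $a_s,b_s$ are the endpoints of $J_s$ for rational $s$. They belong to $J$ when $0<s<1$. By continuity,
$$
c(P(a_s),Q_s)=c(P(b_s),Q_s)=t\qquad(0<s<1).\tag{5}
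$$
All the probabilities in (5) are absolutely continuous. So Proposition 2.1 applies to both pairs, in either direction, on $\frac13\le s\le\frac23$. Let $L$ be the increasing affine bijection of $\mathbb R$ with $L(a_s)=b_s$. It is not the identity.

*Step 3: framework (M).* Extend $P(\tau)$ to an affine family of signed measures indexed by $\tau\in\mathbb R$. One map transports $P(a_s)$ to $Q_s$, and another transports $Q_s$ to $P(b_s)$, for all $s\in[\frac13,\frac23]$. Taking images is linear in the measure, so their composition transports $P(\tau)$ to $P(L\tau)$ for every real $\tau$.

It follows that $L$ maps the set $J^*=\{\tau:P(\tau)\ge0\}$ into itself. Exchanging $a$ and $b$, so does $L^{-1}$. But $J^*$ is a nondegenerate compact interval, and its only increasing affine bijection is the identity. This contradiction proves Theorem 3.2.

*Step 4: the scatter in (LS).* Write $P(\tau)=(m+\tau h,\Sigma(\tau))$ with $\Sigma(\tau)=\Sigma+\tau H$. Write also $Q_s=(m'+sv,S+sK)$. By Proposition 2.1 there are positive definite matrices $A_a,A_b$ with
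$$
A_a\Sigma(a_s)A_a=S+sK=A_b\Sigma(b_s)A_b,\qquad\delta_ah=v=\delta_bh.\tag{6}
$$
These identities are affine in $s$, so they hold for all real $s$. Thus $\Sigma(\tau)$ and $\Sigma(L\tau)$ are congruent, and $L$ is a bijection of the closed interval $J^*=\{\tau:\Sigma(\tau)\ge0\}$. Since $L$ is not the identity, $J^*$ is unbounded. Hence $H$ is positive or negative semidefinite.

By (5) and (6), $\operatorname{tr}((I-A_a)\Sigma(a_s)(I-A_a))$ does not depend on $s$. So $\operatorname{tr}((I-A_a)H(I-A_a))=0$, and semidefiniteness gives $A_aH=H$. Now (6) yields $K=\delta_aH$, and in the same way $K=\delta_bH$.

If $H\ne0$, then $\delta_a=\delta_b$ and $L$ is a nontrivial translation. This forces $J^*=\mathbb R$, which is impossible for $H\neq0$. Therefore $H=K=0$, and $Q_0,Q_1$ have the same covariance. Moreover $v\ne0$, and every moving needle is parallel to $(v,0)$.

*Step 5: the location in (LS).* We now have $B_s=B_0+s(v,0)$, and $(v,0)$ is a direction of the affine hull of the support. Let $\psi$ be bounded, Borel and constant along $(v,0)$. For rational $s$,
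$$
\int\psi\,(I_{B_s}-I_{B_0})\,d\mu=0.
$$
Indeed, on a moving needle $\psi$ is constant and the two masses agree. On any other needle $B_s=B_0$ almost everywhere, because $B_s\supset B_0\cap B_1$.

Parametrize each line parallel to $(v,0)$ with velocity $(v,0)$. Let $f$ be the density of $\mu$ along it, and let $[a,b]$ be its intersection with $B_0$. By Fubini's theorem, on almost every line meeting $B_0$ the integral $\int_{a+s}^{b+s}f$ is constant for $s\in[0,1]$. So $f(a+s)=f(b+s)$ for almost every $s\in(0,1)$.

By Step 1 we can choose such a line on which $B_0\triangle B_1$ has positive mass. By continuity of $f$ where it is positive, $f(a+s)=f(b+s)>0$ on an open interval of values of $s$. Take $s<s'$ in that interval with $s'-s<b-a$. Since the upper level sets of $f$ are convex,
$$
f(a+s')\ge f(a+s)=f(b+s)\ge f(b+s')=f(a+s').
$$
Thus $f$ is a positive constant on a location segment. This proves Theorem 3.5. •

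### 5.3 Proofs of Theorem 3.7 and Proposition 3.8

**Proof of Theorem 3.7:** (a) The density of $\Sigma$ is proportional to $(\det\Sigma)^{(n-d-1)/2}e^{-n\operatorname{tr}(V^{-1}\Sigma)/2}$, which is log-concave. The mean is either constant, or independent of $\Sigma$ with a strictly log-concave density. So Theorem 3.5 applies. By uniqueness, the trimmed barycenter is invariant under reflection in any hyperplane through $m_0$ orthogonal to an eigenvector of $V$. This gives the remaining claims.

(b) After translating and scaling, the report is $N(0,XX^t)$, with $X$ a standard Gaussian $d\times n$ matrix. Put $\beta=1-\alpha$. By Gelbrich's bound, some centered normal law, possibly degenerate, is a trimmed barycenter. When $n<d$ we show that, for small $\beta$, it cannot be of the form $N(0,\sigma^2I)$. Its rotations then give infinitely many solutions.

We first record an estimate valid for $n\le d$. By Bartlett's decomposition, $XX^t=YY^t$, where $Y$ is lower trapezoidal and has a positive continuous density on an open subset of $\mathbb R^p$, with $p=nd-n(n-1)/2$. The Wasserstein distance is at most the Frobenius distance between such factors. Small balls of radius $r$ about a suitable fixed center therefore have mass at least a constant times $r^p$, so $\mathrm{Var}_\alpha(\mu)=O(\beta^{2/p})$. By (3), a trimmed barycenter $Q$ satisfies $q_{\beta/2}(Q)\le2\mathrm{Var}_\alpha(\mu)$. Hence there are $\kappa>0$ and radii $r_\beta\to0$ such that
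$$
\mu(B(Q,r_\beta))\ge\kappa\,r_\beta^{\,p}\quad\text{for every trimmed barycenter }Q.\tag{7}
$$

*The case $2\le n<d$.* Every report is singular, so its distance to $Q=N(0,\sigma^2I)$ is at least $\sigma$. A report in $B(Q,r)$ thus forces $\sigma\le r$ and $\|X\|\le(1+\sqrt d)r$. So $\mu(B(Q,r))=O(r^{nd})$ uniformly in $\sigma$. Since $nd>p$, this contradicts (7).

*The case $n=1$.* Let $v_d$ be the volume of the unit ball, and define $\rho$ by $\beta=(2\pi)^{-d/2}v_d\rho^d$. Under any trimming, $Z=X/\rho$ has density at most $1/v_d$, so $\mathbf E\|Z\|^2\ge d/(d+2)$. The squared distance from the report to $N(0,\sigma^2I)$ is $\|X\|^2-2\sigma\|X\|+d\sigma^2$. Its mean is at least
$$
\rho^2\Big(\frac{d-1}d\,\mathbf E\|Z\|^2+\frac1d\operatorname{Var}\|Z\|\Big)\ge\rho^2\Big(\frac{d-1}{d+2}+\delta_d\Big)
$$
for some $\delta_d>0$. To see this, note that if $\mathbf E\|Z\|^2\le1$, the density bound keeps $\operatorname{Var}\|Z\|$ away from zero.

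On the other hand, take $\|y\|=\rho$. The distance from the report to $N(0,yy^t)$ is $\min_\pm\|X\pm y\|$. Keep two balls about $\pm y$ of total mass $\beta$. Their radius is $(1+o(1))2^{-1/d}\rho$, so the cost is $(1+o(1))4^{-1/d}\rho^2d/(d+2)$. This is smaller for small $\beta$, since $4^{-1/d}\le1-1/d$.

*The case $n=d=2$.* Describe $\Sigma=XX^t$ by $R^2=\operatorname{tr}\Sigma$ and the unit vector
$$
\xi=R^{-2}\big(\Sigma_{11}-\Sigma_{22},\ 2\Sigma_{12},\ 2\sqrt{\det\Sigma}\big).
$$
The density of $\Sigma$ is proportional to $(\det\Sigma)^{-1/2}e^{-R^2/2}$. A change of variables shows that $R$ has density $\frac12R^3e^{-R^2/2}$, and that $\xi$ is independent of $R$ and uniform on the upper hemisphere. If $Q=N(0,S)$ has coordinates $(\rho,\eta)$, the identity $\operatorname{tr}M^{1/2}=(\operatorname{tr}M+2\sqrt{\det M})^{1/2}$ gives
$$
c=R^2+\rho^2-2R\rho\sqrt{\tfrac{1+\langle\xi,\eta\rangle}2}\ \ge\ \max(R,\rho)^2\,\tfrac{1-\langle\xi,\eta\rangle}2.\tag{8}
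$$
By Archimedes' theorem, $\mathbf P(\langle\xi,\eta\rangle\ge z)\le\min(1,1-z)$, with equality when $\eta$ is the pole. So there is a trimmed barycenter $Q$ with $\eta$ at the pole. From (8) and $c\ge(R-\rho)^2$,
$$
\mu(B(Q,r))\le r^2\int_{x>0,\ |x-\rho|\le r}xe^{-x^2/2}\,dx.
$$
By (7), $\rho$ stays in a compact subset of $(0,\infty)$ as $\beta\to0$. Consequently $t=q_\beta(Q)\to0$.

Now fix any $\eta'$ in the open hemisphere. By (8), the event $c\le t$ for the center $(\rho,\eta')$ confines $\xi$ to a cap about $\eta'$. For small $\beta$ this cap lies inside the hemisphere. The law of $c$ on $[0,t]$ is then the same for $(\rho,\eta')$ as for $Q$, so $(\rho,\eta')$ is a trimmed barycenter by (3). The argument is uniform for $\eta'$ in compact subsets of the open hemisphere, which gives infinitely many solutions. •

**Proof of Proposition 3.8:** Every $\alpha'$-trimming of $\mu$ is an $\alpha$-trimming of the mixture. The trimmed variance of the mixture is thus at most $\mathrm{Var}_{\alpha'}(\mu)$.

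Choose $R_0$ with $(1-\varepsilon)\mu(B(\delta_0,R_0))>\max(\alpha,1-\alpha)$. Every trimming of the mixture gives this ball mass at least some $\kappa>0$, independent of $\nu$. So each trimmed barycenter is within $R_1=R_0+(\mathrm{Var}_{\alpha'}(\mu)/\kappa)^{1/2}$ of $\delta_0$. Its optimal trimmings are carried by $B(\delta_0,R)$, with $R=R_0+2R_1$. If $\nu$ vanishes on this ball, they are $\alpha'$-trimmings of $\mu$ with cost at most $\mathrm{Var}_{\alpha'}(\mu)$, and the claim follows. •

### 5.4 Proofs of Theorems 4.2 and 4.3

For any $t$, put $G_t(Q)=\int(t-c(P,Q))_+\,\mu(dP)$. Integrating $c\ge t-(t-c)_+$ against a trimming gives
$$
\Psi(Q)\ge t-\frac{G_t(Q)}{1-\alpha},\quad\text{with equality if }t=q_{1-\alpha}(Q).\tag{9}
$$

**Proof of Theorem 4.2:** (a) Assume that $\mu$ is not a point mass. Let $Q_0$ be stationary and let $Q_1$ be a trimmed barycenter. Both lie in $E_{ac}$. They also lie in $E'$, since in (M) projecting onto the compact convex set does not increase any of the distances. Put $c_s=c(\cdot,Q_s)$, $t=q_{1-\alpha}(Q_0)$ and $B=\{c_0\le t\}$. By Lemma 5.2, $Q_0$ is the barycenter of $\mu$ conditioned on $B$.

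On any bounded subset of $E'$ we have $|c_s-c_0|\le Cs$. In (M) this holds because the cost is bounded and $Q_s$ is within $s$ of $Q_0$ in total variation. In (LS) the segment can be prolonged beyond the nonsingular point $Q_0$, and $c_s$ is convex in $s$ and uniformly bounded on the longer segment. Therefore
$$
(t-c_s)_+\le(t-c_s)I_B+Cs\,I_{\{|c_0-t|\le Cs\}}.
$$
The last term has integral $o(s)$, by Lemma 5.2. From (9) and the barycenter property,
$$
\Psi(Q_s)\ge\frac1{1-\alpha}\int_Bc_s\,d\mu-o(s)\ge\Psi(Q_0)-o(s).
$$
Since $\Psi$ is convex, $\Psi(Q_1)\ge\Psi(Q_0)$.

(b) Let $\nu_k^*$ be the trimming associated with $Q_k$. Fix $O\in E'$. By tightness there is $R$ such that the complement of $B(O,R)$ has $\nu_k$-mass at most $\min(\alpha,(1-\alpha)/10)$ for all $k$. Put $D_k=\mathcal W_2(Q_k,O)$. Then $\nu_k^*$ is carried by $B(Q_k,D_k+R)$ and gives mass at least $9/10$ to $B(O,R)$. Comparing its barycenter $Q_k$ with $O$,
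$$
\tfrac9{10}(D_k-R)_+^2\le R^2+\tfrac1{10}(2D_k+R)^2.
$$
So $D_k$ and the trimming radii are bounded.

Closed balls of $E'$ are compact. Along subsequences, $Q_k\to Q$ and $\nu_k^*\to_w\mu^*\in\mathcal T_\alpha(\mu)$. Passing to the limit in the barycenter inequality shows that $Q$ is a barycenter of $\mu^*$. The laws of $c(\cdot,Q_k)$ under $\nu_k$ converge weakly to that of $c(\cdot,Q)$ under $\mu$. By (3) and bounded convergence of the quantiles, $\int c(\cdot,Q)\,d\mu^*=\Psi(Q)$. Thus $Q$ is stationary, and (a) applies. •

**Proof of Theorem 4.3:** The trimmed barycenter $\bar Q$ is unique by Theorem 3.5. We use the Euclidean norm of the parameters, with respect to which $\mathcal W_2$ is Lipschitz near $\bar Q$.

*Step 1: quadratic growth.* Put $t=q_{1-\alpha}(\bar Q)$ and $G=G_t$. By Lemma 5.2 and the barycenter property, $G$ is differentiable at $\bar Q$ with gradient zero. Fix a unit direction $e=(v,K)$. For $P=(m,\Sigma)$ and small $|s|$, consider the convex function
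$$
\Phi_e(P,s)=\gamma\|m\|^2-\log\big(t-c(P,\bar Q+se)\big)_+.
$$
Let $U$ be the nonempty open set of interior points of the support of $\mu$ with $c(P,\bar Q)<t$. We claim that the Hessian of $\Phi_e$ is positive definite at $(P^\circ,0)$ for some $P^\circ\in U$.

Let $A$ be the optimal matrix from $P\in U$ to $\bar Q$. The Hessian of the matrix term in (2) is positive semidefinite. It vanishes on the directions $(H,AHA)$, along which that term is affine. It is positive definite on the complementary directions $(0,K')$, because $\operatorname{tr}M^{1/2}$ has negative definite Hessian. Its kernel is therefore exactly $\{(H,AHA)\}$.

A null vector $(h,H,\sigma)$ of the Hessian of $\Phi_e$ must be null for the Hessians of $\gamma\|m\|^2$ and of $c$, and orthogonal to the gradient of $c$. That is,
$$
h=0,\qquad h=\sigma v,\qquad AHA=\sigma K,\qquad\operatorname{tr}((I-A)H(I-A))=0.
$$
A nonzero solution has $\sigma\ne0$. It therefore requires $v=0$ and $\operatorname{tr}(KW^2)=0$, where $W=A^{-1}-I$. As $P$ ranges over $U$, the matrix $W$ ranges over an open set of symmetric matrices. When $v=0$ we have $K\ne0$, so the polynomial $\operatorname{tr}(KW^2)$ cannot vanish on that set. This proves the claim.

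Take a smooth bump $\chi\ge0$ supported close to $P^\circ$. For small $\lambda,s_0>0$ and all $e'$ near $e$, the function $\Phi_{e'}-\lambda s^2\chi(P)$ is still convex for $|s|\le s_0$. Marginals of log-concave functions are log-concave (Prékopa's theorem [17]), so
$$
\tilde G(s)=\int e^{-\Phi_{e'}(P,s)+\lambda s^2\chi(P)}g(P)\,dP
$$
is log-concave on $[-s_0,s_0]$. Also $\kappa_1s^2\le\tilde G(s)-G(\bar Q+se')\le\kappa_2s^2$, with positive constants independent of $e'$. Hence $\tilde G'(0)=0$, and so $\tilde G(s)\le\tilde G(0)=G(\bar Q)$. This gives $G(\bar Q+se')\le G(\bar Q)-\kappa_1s^2$. Covering the sphere of directions by finitely many neighborhoods and using (9), we obtain
$$
\Psi(Q)-\Psi(\bar Q)\ge\kappa\|Q-\bar Q\|^2\tag{10}
$$
on a compact neighborhood $\mathcal N\subset E_{ac}$ of $\bar Q$.

*Step 2: the estimating equation.* Write $\nabla c$ for the gradient in $Q$. It is bounded for $Q\in\mathcal N$ and $P$ in a bounded set. Let $B_Q$ be the ball about $Q$ of $\mu$-mass $1-\alpha$. The differentiable function $(1-\alpha)^{-1}\int_{B_Q}c(P,\cdot)\,\mu(dP)$ lies above the convex function $\Psi$ and touches it at $Q$, so the two have the same gradient there. Convexity and (10) then give
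$$
\|Q-\bar Q\|\le C\Big\|\int_{B_Q}\nabla c(P,Q)\,\mu(dP)\Big\|,\qquad Q\in\mathcal N.\tag{11}
$$

Almost surely $\nu_k\to_w\mu$. By Theorem 4.2(b), all stationary points of $\nu_k$ eventually lie in $\mathcal N$, and their trimming radii are then at most a constant $r_0$. Consider the functions $I_B$ and the coordinates of $I_B\nabla c(\cdot,Q)$, where $Q\in\mathcal N$ and $B$ is an open or closed ball about $Q$ of radius at most $r_0$. This class is uniformly bounded. It is also semialgebraic, hence a VC-subgraph class [18]. The largest difference $\Delta_k$ between integrals of its members under $\nu_k$ and under $\mu$ is therefore $O_P(k^{-1/2}+\varepsilon_k)$, by the maximal inequality for such classes [20].

Let $Q$ be stationary for $\nu_k$, with trimming ball $B$. The integral of $\nabla c(\cdot,Q)$ under the associated trimming is zero. The boundary of $B$ is $\mu$-null, so it has $\nu_k$-mass at most $2\Delta_k$. Hence $\|\int_B\nabla c\,d\mu\|\le C\Delta_k$. Finally, $B$ and $B_Q$ are concentric, and their $\mu$-masses differ by at most $\Delta_k$. By (11), $\|Q-\bar Q\|\le C\Delta_k$. •

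## References

[1] Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.

[2] Aldrigo, P. (2026). On the closure under barycenters of location-scatter families with a normalized generator. arXiv:2610.32446.

[3] Álvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A. and Matrán, C. (2018). Wide consensus aggregation in the Wasserstein space. Application to location-scatter families. *Bernoulli* 24. arXiv:1511.05350.

[4] Bartl, D., Lugosi, G., Oliveira, R. I. and Rico, Z. F. (2025). Robust, sub-Gaussian mean estimators in metric spaces. arXiv:2509.13606.

[5] Bobkov, S. G. and Melbourne, J. (2016). Hyperbolic measures on infinite dimensional spaces. *Probab. Surv.* 13.

[6] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

[7] Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6.

[8] Butler, R. W. (1982). Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule. *Ann. Statist.* 10.

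[9] Butler, R. W., Davies, P. L. and Jhun, M. (1993). Asymptotics for the minimum covariance determinant estimator. *Ann. Statist.* 21.

[10] Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11.

[11] García-Escudero, L. A., Gordaliza, A. and Matrán, C. (1999). A central limit theorem for multivariate generalized trimmed $k$-means. *Ann. Statist.* 27.

[12] Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147.

[13] Gromov, M. and Milman, V. D. (1987). Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. *Compositio Math.* 62.

[14] Le Gouic, T. and Loubes, J.-M. (2017). Existence and consistency of Wasserstein barycenters. *Probab. Theory Related Fields* 168.

[15] Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

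[16] Ma, J. (2023). Absolute continuity of Wasserstein barycenters on manifolds with a lower Ricci curvature bound. arXiv:2310.13832.

[17] Prékopa, A. (1995). *Stochastic Programming.* Kluwer.

[18] Stengle, G. and Yukich, J. E. (1989). Some new Vapnik–Chervonenkis classes. *Ann. Statist.* 17.

[19] Tatsuoka, K. S. and Tyler, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.* 28.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
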